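\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}

\newcommand{\ba}{{\mathbf{a}}}
\newcommand{\bb}{{\mathbf{b}}}
\newcommand{\be}{{\mathbf{e}}}
\newcommand{\br}{{\mathbf{r}}}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\bw}{{\mathbf{w}}}
\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\bz}{{\mathbf{z}}}
\newcommand{\bR}{{\mathbf{R}}}
\newcommand{\calB}{{\mathcal{B}}}
\newcommand{\calO}{{\mathcal{O}}}
\newcommand{\bbE}{{\mathbb{E}}}
\newcommand{\bbR}{{\mathbb{R}}}
\newcommand{\lin}{{\mathrm{lin}}}

\title{Mapping Functions for Combinatorial Bayesian Optimization:\\
The Dimension--Distortion Trade-off of the Boolean Cube}
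\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization over a combinatorial space can be carried out by mapping the Boolean cube $\{0,1\}^m$ into $\bbR^d$ and fitting a surrogate model there.
Kim, Choi, and Cho use a random matrix for this purpose, and their regret bound depends on a level $\varepsilon$ such that squared distances are preserved within a factor $1 \pm \varepsilon$.
We study the best possible mapping function, linear or not, when distances must be preserved for all pairs of combinations.
We prove that $d \geq (1-\varepsilon^2)m$ is always necessary, and that equality is possible at $d = m/2$.
As $\varepsilon \to 0$ and $\varepsilon^2 m \to \infty$, the best linear map removes $(1/4+o(1))\varepsilon^2 m$ dimensions, whereas an explicit nonlinear map removes $(1/2+o(1))\varepsilon^2 m$.
We also determine the least bi-Lipschitz distortion for all $1 \leq d \leq m$.
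With $n = m/d$, it exceeds one by $\sqrt{1-d/m}\; 2^n n^{-1/4} \min\{d, \log_2 (2n)\}^{-1/2}$, up to universal constant factors.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Bayesian optimization chooses where to evaluate a costly objective with the help of a surrogate model, most often a Gaussian process on a Euclidean space.
Many objectives, however, take a combination of discrete choices as their input.
Such an input can be written as a Boolean vector of length $m$, and a mapping function $\phi: \{0,1\}^m \to \bbR^d$ then makes the Euclidean machinery available.
An isotropic kernel sees the combinations only through the distances between their images.
One therefore wants $d$ to be small and those distances to be faithful.

\citet{KimJ2022uai} develop this approach with a random matrix as $\phi$.
Their Lemma~1 invokes the Johnson--Lindenstrauss lemma to preserve squared distances within $1 \pm \varepsilon$ in dimension of order $\varepsilon^{-2} \log t$ at iteration $t$.
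Their Theorem~1 states a cumulative regret bound $\calO(\sqrt{(\sigma^2 + \varepsilon^2) N T \log(NT/\delta)})$, for $N$ combinations, $T$ iterations, noise variance $\sigma^2$, and failure probability $\delta$.
The Johnson--Lindenstrauss guarantee applies to $t$ points chosen independently of the matrix.
The queries, however, depend on the matrix, and the acquisition function compares them with every candidate.
This leads us to ask what can be guaranteed on the whole cube, and how much is gained by replacing the random matrix with the best mapping function.

In this paper we answer both questions.
The term $\varepsilon^2$ turns out to have a direct meaning: on the whole cube, it is never smaller than the fraction $1 - d/m$ of dimensions removed.

\paragraph{Contributions.}
All of our results concern the worst pair of points in $\{0,1\}^m$.
We prove that every mapping function with level $\varepsilon$ has $d \geq (1-\varepsilon^2)m$.
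This is exact at $d = m/2$, and an explicit map removes about half as many dimensions as it allows when $\varepsilon$ is small and $\varepsilon^2 m$ is large (\thmref{thm:small}).
We then determine the excess of the least distortion over one, up to universal constant factors, for all $1 \leq d \leq m$ (\thmref{thm:all}).
Finally, we show that linear maps are suboptimal at both ends of this range (\thmref{thm:linear}).
For small $\varepsilon$ and large $\varepsilon^2 m$ they remove asymptotically at most half as many dimensions as nonlinear maps.
For large $n = m/d$ their distortion is larger by a factor $\Omega(n^{1/4}/\log n)$.

\section{Related Work}\label{sec:related}

\citet{WangZ2016jair} use random linear embeddings in high-dimensional Bayesian optimization, and \citet{KimJ2022uai} apply a random matrix to Boolean encodings.
\citet{DeshwalA2023aistats} represent a Boolean vector by its Hamming distances to a dictionary, and observe that this map is affine.
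Our bounds for linear maps thus apply to dictionaries with at most $m$ elements.

\citet{JohnsonWB1984cm} initiate the study of dimension reduction for finite Euclidean sets.
\citet{LarsenKG2017focs} and \citet{AlonN2017focs} prove lower bounds for nonlinear maps, and \citet{JainV2026arxiv} proves a matching upper bound for all $\varepsilon < 1/2$.
These results determine the worst-case dimension up to a constant factor.
For $2^m$ points in $\bbR^m$ they give $\Theta(m)$, which does not determine $m - d$.

The closest work is by \citet{OleszkiewiczK1996fm}, who applies the Borsuk--Ulam theorem to the multilinear extension of a map on the cube.
He shows that the Hamming metric needs distortion at least $m/\sqrt{d}$ in $\bbR^d$ for $d \leq m$, and \citet{EskenazisA2023arxiv} extends this to normed spaces of a given Rademacher type.
The Hamming and Euclidean metrics on the cube differ by a factor of at most $\sqrt{m}$, so the Euclidean metric needs distortion at least $\sqrt{m/d}$.
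Equivalently, $m - d \leq 2\varepsilon m/(1+\varepsilon)$.
We improve these bounds to $\sqrt{m/d} + \sqrt{m/d - 1}$ and $\varepsilon^2 m$, respectively.
Our proof uses Oleszkiewicz's topological lemma.
The difference is that he compares two antipodal distributions, whereas we compare two distributions that perturb one vertex in disjoint sets of coordinates.
The comparison itself follows the proof by \citet{BaranyI1994ig}, through a Radon partition, of Sch\"utte's theorem on $d+2$ points in $\bbR^d$.

Our bounds for large distortion are built from classical tools: volume comparison, concentration of measure, Hamming and Gilbert--Varshamov codes~\citep{MacWilliamsFJ1977book}, and the numbering of the cube by weight that \citet{HarperLH1966jct} uses for the bandwidth problem.
To our knowledge, matching bounds that are uniform in $m$ and $d$ have not appeared before.

\section{Mapping Functions on the Boolean Cube}\label{sec:formulation}

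Let $\calB_m = \{0,1\}^m$, and let $h(\bb, \bb') = \|\bb - \bb'\|_1 = \|\bb - \bb'\|_2^2$ be the Hamming distance.
A map $\phi: \calB_m \to \bbR^d$ has \emph{level} $\varepsilon \in (0,1)$ if
\begin{equation}
    (1-\varepsilon)\, h(\bb, \bb') \leq \|\phi(\bb) - \phi(\bb')\|_2^2 \leq (1+\varepsilon)\, h(\bb, \bb')
    \quad \text{for all } \bb, \bb' \in \calB_m.
    \label{eqn:level}
\end{equation}
This is the inequality in Lemma~1 of \citet{KimJ2022uai}, imposed on all pairs.
We write $K(m, \varepsilon)$ for the largest value of $m - d$ for which such a map exists.

The \emph{distortion} $D(\phi)$ of an injective map is the ratio of the largest to the smallest value of $\|\phi(\bb) - \phi(\bb')\|_2/\sqrt{h(\bb, \bb')}$ over $\bb \neq \bb'$.
We call $\phi$ \emph{normalized} if the smallest value is one.
Some multiple of $\phi$ has level $\varepsilon$ if and only if
\begin{equation}
    D(\phi)^2 \leq \frac{1+\varepsilon}{1-\varepsilon}.
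    \label{eqn:convert}
\end{equation}
We write $D(m,d)$ for the infimum of $D(\phi)$ over injective maps $\calB_m \to \bbR^d$.
Restricting to linear maps $\phi(\bb) = \bR\bb$ defines $K_\lin(m,\varepsilon)$ and $D_\lin(m,d)$.
Throughout the paper, $1 \leq d \leq m$ and
\begin{equation}
    n = m/d, \qquad \ell = \min\{d, \log_2(2n)\} \geq 1.
\end{equation}

We use two elementary facts.
First, squared distances add when we split the bits into blocks, map each block separately, and concatenate the outputs.
Hence a concatenation of maps of level $\varepsilon$ has level $\varepsilon$, and a concatenation of normalized maps of distortion at most $D$ has distortion at most $D$.
Second, by the binomial theorem, a Hamming ball of radius $t$ in $\calB_m$ has size
\begin{equation}
    V_m(t) = \sum_{i \leq t} \binom{m}{i} \leq (1+q)^m q^{-t}
    \quad \text{for every } q \in (0,1].
    \label{eqn:ball}
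\end{equation}

\section{Proposed Mapping Functions}\label{sec:method}

In this section, we construct two nonlinear maps.
The first is for $d$ close to $m$, and the second is for $d$ much smaller than $m$.

\subsection{Storing a bit in a rotation and a scaling}

We view $2s$ bits as $s$ corners of squares in the complex plane.
One further bit decides how all of these squares are rotated and scaled.
The scaling changes distances between points that agree in this bit, while the rotation changes only distances between points that disagree in it.
Each can therefore use almost all of the permitted error.

\begin{lemma}\label{lem:rotation}
For every integer $s \geq 1$, there is a map $\calB_{2s+1} \to \bbR^{2s}$ of level $\eta = (s+1)^{-1/2}$.
\end{lemma}

\begin{proof}
By the intermediate value theorem, the equation $\alpha(1+\eta-\alpha) = \eta^2$ has a root $\alpha \in [\eta^2/(1+\eta), \eta^2]$.
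The complex number $\zeta = (1-\alpha) + \mathrm{i}(\eta-\alpha)$ satisfies
\begin{equation}
    |\zeta|^2 = 1 + \eta^2 - 2\alpha(1+\eta-\alpha) = 1 - \eta^2.
\end{equation}
Let $\lambda_0 = \sqrt{1+\eta}$ and $\lambda_1 = \zeta/\lambda_0$, so that $|\lambda_1|^2 = 1-\eta$.
Identify $\bbR^{2s}$ with $\mathbb{C}^s$ and define
\begin{equation}
    \phi(\bb) = \lambda_{b_{2s+1}} \cdot (w_1, \ldots, w_s),
    \qquad w_j = \left(b_{2j-1} - \tfrac12\right) + \mathrm{i}\left(b_{2j} - \tfrac12\right).
\end{equation}
If $\bb$ and $\bb'$ have the same last bit, then $\|\phi(\bb) - \phi(\bb')\|_2^2 = (1 \pm \eta)\, h(\bb, \bb')$.

Suppose that $b_{2s+1} = 0$ and $b'_{2s+1} = 1$, and let $h_j$ be the Hamming distance in the $j$th pair of bits.
The ratio $\omega_j = w_j'/w_j$ is $1$, $\pm\mathrm{i}$, or $-1$ when $h_j$ is $0$, $1$, or $2$, respectively.
Since $|w_j|^2 = 1/2$,
\begin{equation}
    |\lambda_0 w_j - \lambda_1 w_j'|^2 = 1 - \operatorname{Re}(\zeta\omega_j) =
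    \begin{cases}
        \alpha & \text{if } h_j = 0,\\
        1 \pm (\eta - \alpha) & \text{if } h_j = 1,\\
        2 - \alpha & \text{if } h_j = 2.
    \end{cases}
\end{equation}
In each case this equals $\alpha + \kappa_j h_j$ for some $\kappa_j \in \{1-\eta,\, 1+\eta-2\alpha,\, 1-\alpha\} \subset [1-\eta, 1+\eta]$.
Therefore,
\begin{equation}
    \|\phi(\bb) - \phi(\bb')\|_2^2 = s\alpha + \sum_{j=1}^s \kappa_j h_j,
    \qquad h(\bb, \bb') = 1 + \sum_{j=1}^s h_j.
\end{equation}
Finally, $s = (1-\eta^2)/\eta^2$ gives $s\alpha \in [1-\eta, 1-\eta^2]$, which proves \eqref{eqn:level} with $\varepsilon = \eta$.
\end{proof}

\subsection{Storing many bits in each coordinate}

Here we split the bits into two halves.
One half selects a box in a grid, and the other half selects a position inside that box.
We begin with the position.
Codes let us separate two close combinations in many coordinates at once, which gains a factor $\sqrt{k}$ in dimension $k$.

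Define weights by $s_j = j^2 + \sum_{i<j} s_i$ for $j \geq 1$.
By induction,
\begin{equation}
    \sum_{i \leq j} s_i = 2^j \sum_{i \leq j} i^2 2^{-i} \leq 6 \cdot 2^j.
    \label{eqn:weights}
\end{equation}

\begin{lemma}\label{lem:fine}
Let $k \geq 1$ and $p \geq 4^k$ be integers, and let $B = 2^{p+7}$.
There is a map $g: \calB_{pk} \to [0,B]^k$ such that $\|g(\ba) - g(\ba')\|_2^2 \geq \frac{k}{2}\, h(\ba, \ba')$ for all $\ba, \ba'$.
\end{lemma}

\begin{proof}
Let $J = \lfloor \sqrt{p} \rfloor$, so that $J \geq 2^k \geq 2k$.
Since $p < (J+1)^2$ and $J(J+1) \leq 2^{J+1}$,
\begin{equation}
    pk^2 \leq J^2(J+1)^2/4 \leq 4^J \leq B^2.
    \label{eqn:gap}
\end{equation}

For $1 \leq j \leq J$, let $t_j = \lfloor k/j^3 \rfloor$.
Choose a linear subspace $\Gamma_j \subseteq \mathbb{F}_2^k$ that is maximal among those with no nonzero word of weight at most $t_j$, and let $k_j$ be its dimension.
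Every word is within distance $t_j$ of $\Gamma_j$, because otherwise it could be adjoined.
By \eqref{eqn:ball} with $q = 2^{-j}$,
\begin{equation}
    k - k_j \leq \log_2 V_k(t_j) \leq k\,(2^{1-j} + j^{-2}),
    \qquad \text{and hence} \qquad
    \sum_{j=1}^J k_j \geq (J-4)k.
    \label{eqn:rate}
\end{equation}

Split $\ba$ into blocks $\ba_1, \ldots, \ba_J$ of lengths $2^{k_j} - 1$ and a remainder $\ba_*$.
This is possible because $J2^k \leq p$.
Since the Hamming code of length $2^{k_j} - 1$ is perfect, we can write $\ba_j = \bw_j \oplus \be_j$ in a unique way, where $\bw_j$ is a codeword and $\be_j$ is one of the $2^{k_j}$ words of weight at most one.
For $k_j \leq 1$, this code consists of a single word.
Fix a bijection from the possible values of $\be_j$ to $\Gamma_j$, and let $\gamma_j(\ba) \in \{0,1\}^k$ be the image of $\be_j$.

By \eqref{eqn:rate}, the tuple $(\bw_1, \ldots, \bw_J, \ba_*)$ takes $2^{pk - \sum_j k_j} \leq 2^{(p-J+4)k}$ values.
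We encode it injectively as $\nu(\ba) \in \{0, \ldots, 2^{p-J+4} - 1\}^k$ and define
\begin{equation}
    g(\ba) = 7 \cdot 2^J \nu(\ba) + \sum_{j=1}^J s_j \gamma_j(\ba) \in \bbR^k.
\end{equation}
By \eqref{eqn:weights}, every coordinate lies between $0$ and $7 \cdot 2^{p+4} \leq B$.

Let $\ba \neq \ba'$.
If $\nu(\ba) \neq \nu(\ba')$, then $g(\ba)$ and $g(\ba')$ differ by at least $2^J$ in some coordinate, and the claim follows from \eqref{eqn:gap} and $h(\ba, \ba') \leq pk$.
Otherwise, let $j$ be the largest index with $\gamma_j(\ba) \neq \gamma_j(\ba')$.
Only $\be_1, \ldots, \be_j$ can differ, so $h(\ba, \ba') \leq 2j$.
The words $\gamma_j(\ba)$ and $\gamma_j(\ba')$ differ in at least $t_j + 1 > k/j^3$ coordinates.
In each of them, $g(\ba)$ and $g(\ba')$ differ by at least $s_j - \sum_{i<j} s_i = j^2$.
Thus $\|g(\ba) - g(\ba')\|_2^2 \geq kj \geq \frac{k}{2}\, h(\ba, \ba')$.
\end{proof}

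We now arrange the boxes so that flipping one bit moves a point across only a small part of the grid.

\begin{lemma}\label{lem:coarse}
For integers $k \geq 1$ and $p \geq 4^k$, there is a map $\calB_{2pk} \to \bbR^k$ with distortion at most $544 \cdot 4^p p^{-1/4} k^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\pi: \calB_p \to \{0, \ldots, 2^p - 1\}$ number the words in order of nondecreasing weight.
Write $\bb = (\ba, \bu_1, \ldots, \bu_k)$ with $\ba \in \calB_{pk}$ and $\bu_i \in \calB_p$.
With $g$ and $B$ from \lemref{lem:fine}, define
\begin{equation}
    \phi(\bb) = g(\ba) + 2B \cdot (\pi(\bu_1), \ldots, \pi(\bu_k)).
\end{equation}
For $\bb \neq \bb'$, put $\Delta = \phi(\bb) - \phi(\bb')$, $h = h(\bb, \bb')$, and $h_i = h(\bu_i, \bu_i')$.

If all $h_i$ vanish, \lemref{lem:fine} gives $\|\Delta\|_2^2 \geq kh/2$.
If some $h_i \geq 1$, then $|\Delta_i| \geq B$, and the same bound follows from \eqref{eqn:gap} and $h \leq 2pk$.

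For the upper bound, $h_i = 0$ implies $|\Delta_i| \leq B$.
If $h_i \geq 1$, the words numbered between $\pi(\bu_i)$ and $\pi(\bu_i')$, inclusive, have at most $h_i + 1 \leq 2h_i$ different weights.
At most $2^p/\sqrt{p}$ words have any given weight, so
\begin{equation}
    |\Delta_i| \leq 2B\left(|\pi(\bu_i) - \pi(\bu_i')| + 1\right)
    \leq 2B \cdot 2^p \min\{1, 2h_i/\sqrt{p}\}.
\end{equation}
Using $\min\{1,x\}^2 \leq x$ and $k \leq \sqrt{p} \leq 4^p/\sqrt{p}$, we obtain
\begin{equation}
    \|\Delta\|_2^2 \leq B^2\left(k + 8 \cdot 4^p h/\sqrt{p}\right) \leq 9B^2 4^p h/\sqrt{p}.
\end{equation}
Hence $D(\phi)^2 \leq 18 B^2 4^p/(k\sqrt{p})$, and $2^7\sqrt{18} < 544$ completes the proof.
\end{proof}

\section{Distortion Analysis}\label{sec:analysis}

We state our three theorems, explain them, and then prove them in turn.

\begin{theorem}\label{thm:small}
For all $m \geq 1$ and $\varepsilon \in (0,1)$,
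\begin{equation}
    \left\lfloor \frac{m}{2\lceil \varepsilon^{-2} \rceil - 1} \right\rfloor
    \leq K(m, \varepsilon) \leq \varepsilon^2 m.
    \label{eqn:small}
\end{equation}
Consequently, $D(m,d) \geq \sqrt{n} + \sqrt{n-1}$.
The upper bound in \eqref{eqn:small} is attained when $m$ is even and $\varepsilon^2 = 1/2$, and $D(2d,d) = 1 + \sqrt{2}$ for every $d$.
\end{theorem}

\begin{theorem}\label{thm:all}
There are universal constants $c, C > 0$ such that, for all $1 \leq d \leq m$,
\begin{equation}
    c\, \sqrt{1 - \frac{d}{m}}\; \frac{2^n}{n^{1/4}\sqrt{\ell}}
    \leq D(m,d) - 1 \leq
    C \sqrt{1 - \frac{d}{m}}\; \frac{2^n}{n^{1/4}\sqrt{\ell}},
\end{equation}
where $n = m/d$ and $\ell = \min\{d, \log_2(2n)\}$.
\end{theorem}

\begin{theorem}\label{thm:linear}
For all $m \geq 1$ and $\varepsilon \in (0, 1/3)$,
\begin{equation}
    \left\lfloor \frac{m}{\lceil 4\varepsilon^{-2} \rceil + 1} \right\rfloor
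    \leq K_\lin(m, \varepsilon)
    \leq \frac{(1+6\varepsilon)^2}{1-3\varepsilon} \cdot \frac{\varepsilon^2 m}{4}.
    \label{eqn:linear_small}
\end{equation}
For all $1 \leq d \leq m$,
\begin{equation}
    \frac{2^n}{24 \log_2(2n)} \leq D_\lin(m,d) \leq 12 \cdot 2^n.
    \label{eqn:linear_large}
\end{equation}
\end{theorem}

These theorems describe three effects.
First, a faithful map removes very few dimensions: an error of $10\%$ in squared distances removes at most $1\%$ of them.
Second, when each coordinate has to store $n$ bits, the distortion is $2^n$ divided by two smaller factors.
The factor $n^{1/4}$ comes from concentration of measure, and the factor $\sqrt{\ell}$ comes from coding.
Third, nonlinearity helps in both regimes.
As $\varepsilon \to 0$ and $\varepsilon^2 m \to \infty$, we have $K \geq (2 - o(1))K_\lin$.
As $n \to \infty$, we have $D_\lin/D \to \infty$ uniformly in $d$.

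\subsection{On \thmref{thm:small}}

We use the following consequence of the Borsuk--Ulam theorem.
It is due to \citet{OleszkiewiczK1996fm}; see also Lemma~11 in \citep{EskenazisA2023arxiv}.

\begin{lemma}\label{lem:antipodal}
Let $1 \leq d < m$, and let $F: [-1,1]^m \to \bbR^d$ be continuous.
There is $\bv \in [-1,1]^m$ with at least $m-d$ coordinates in $\{-1,1\}$ such that $F(\bv) = F(-\bv)$.
\end{lemma}

\begin{proof}[Proof of \thmref{thm:small}]
Let $\phi: \calB_m \to \bbR^d$ have level $\varepsilon$, where $d < m$.
For $\bv \in [-1,1]^m$, let $P_\bv$ be the product distribution on $\calB_m$ under which bit $i$ equals one with probability $\max\{v_i, 0\}$.
The function $F(\bv) = \bbE_{X \sim P_\bv}\, \phi(X)$ is continuous, so we can choose $\bv$ as in \lemref{lem:antipodal}.

Let $X, X' \sim P_\bv$ and $Y, Y' \sim P_{-\bv}$ be independent.
Since $\phi(X)$ and $\phi(Y)$ have the same mean,
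\begin{equation}
    2\, \bbE\|\phi(X) - \phi(Y)\|_2^2
    = \bbE\|\phi(X) - \phi(X')\|_2^2 + \bbE\|\phi(Y) - \phi(Y')\|_2^2.
    \label{eqn:means}
\end{equation}
In each coordinate, one of $X$ and $Y$ is identically zero, and the other equals one with probability $|v_i|$.
Thus
\begin{equation}
    \bbE\, h(X,Y) = \|\bv\|_1,
    \qquad
    \bbE\, h(X,X') + \bbE\, h(Y,Y') = 2\left(\|\bv\|_1 - \|\bv\|_2^2\right).
\end{equation}
Applying \eqref{eqn:level} to both sides of \eqref{eqn:means} gives $(1-\varepsilon)\|\bv\|_1 \leq (1+\varepsilon)(\|\bv\|_1 - \|\bv\|_2^2)$, that is,
\begin{equation}
    \sum_{i=1}^m \left((1+\varepsilon)v_i^2 - 2\varepsilon|v_i|\right) \leq 0.
\end{equation}
At least $m-d$ terms equal $1-\varepsilon$, and every term is at least $-\varepsilon^2/(1+\varepsilon)$.
Therefore $(m-d)(1-\varepsilon^2) \leq d\varepsilon^2$, which rearranges to $m - d \leq \varepsilon^2 m$.
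By \eqref{eqn:convert}, with $\theta = \sqrt{1 - d/m}$, it follows that
\begin{equation}
    D(m,d) \geq \sqrt{\frac{1+\theta}{1-\theta}} = \sqrt{n}\,(1+\theta) = \sqrt{n} + \sqrt{n-1}.
    \label{eqn:topological}
\end{equation}

For the lower bound in \eqref{eqn:small}, take $s = \lceil \varepsilon^{-2} \rceil - 1 \geq 1$.
Apply \lemref{lem:rotation} to $\lfloor m/(2s+1) \rfloor$ disjoint blocks, and keep the other bits unchanged.
Each block removes one dimension, and $(s+1)^{-1/2} \leq \varepsilon$.

Finally, consider the map $(b_1, b_2) \mapsto b_1 + (1+\sqrt{2})b_2$.
It preserves the lengths of the differences $\pm(1,0)$ and $\pm(1,-1)$, and it multiplies the lengths of $\pm(0,1)$ and $\pm(1,1)$ by $1+\sqrt{2}$.
Concatenating $d$ copies gives equality in \eqref{eqn:topological} for $m = 2d$.
By \eqref{eqn:convert}, a multiple of this map has level $1/\sqrt{2}$.
\end{proof}

\subsection{On \thmref{thm:all}}

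The lower bound needs two lemmas.
The first puts half of the cube into a small ball, and the second shows that such a ball cannot be too small.

\begin{lemma}\label{lem:concentration}
A normalized map $\phi: \calB_m \to \bbR^d$ of distortion $D$ sends at least half of $\calB_m$ into a ball of radius $6D\sqrt{d}\, n^{1/4}$.
\end{lemma}

\begin{proof}
Let $X$ be uniform on $\calB_m$, let $A \subseteq \calB_m$ contain at least half of the points, and let $\mu = \bbE\, h(X,A)$.
Flipping a bit changes $h(X,A)$ by at most one.
By the inequality of \citet{McDiarmidC1989sic}, each of the events $h(X,A) \leq \mu - t$ and $h(X,A) \geq \mu + t$ has probability at most $e^{-2t^2/m}$, for $t \geq 0$.
The first bound with $t = \mu$ gives $\mu \leq 0.6\sqrt{m}$.
For $r = 2\sqrt{md}$, the second bound then gives
\begin{equation}
    \Pr\left(h(X,A) > r\right) \leq e^{-2(1.4)^2 d} \leq 50^{-d}.
    \label{eqn:blowup}
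\end{equation}

For a unit vector $\bu \in \bbR^d$, let $M_\bu$ be a median of $\langle \bu, \phi(X) \rangle$.
Apply \eqref{eqn:blowup} to the sets on which $\langle \bu, \phi \rangle \leq M_\bu$ and $\langle \bu, \phi \rangle \geq M_\bu$.
Outside an event of probability $2 \cdot 50^{-d}$, we obtain
\begin{equation}
    |\langle \bu, \phi(X) \rangle - M_\bu| \leq D\sqrt{r}.
    \label{eqn:median}
\end{equation}
Let $U$ be a $1/2$-net of the unit sphere with $|U| \leq 5^d$, so that $\|\bx\|_2 \leq 2\max_{\bu \in U} \langle \bu, \bx \rangle$ for all $\bx \in \bbR^d$.
Since $2 \cdot 10^{-d} \leq 1/2$, at least half of the points satisfy \eqref{eqn:median} for every $\bu \in U$.
The images of any two of them are at distance at most $4D\sqrt{r} = 4\sqrt{2}\, D\sqrt{d}\, n^{1/4}$.
\end{proof}

\begin{lemma}\label{lem:packing}
If a normalized map $\phi: \calB_m \to \bbR^d$ sends at least half of $\calB_m$ into a ball of radius $\rho \geq \sqrt{d}$, then $\rho \geq 2^n\sqrt{d/\ell}\,/24$.
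\end{lemma}

\begin{proof}
Let $t = \lfloor d/\log_2(2n) \rfloor$, so that $t + 1 \geq d/\ell$.
By \eqref{eqn:ball} with $q = 1/(2n)$, we have $V_m(t) \leq e^{d/2}2^d \leq 4^d$.
From the given half of the cube, we can therefore select greedily at least $2^{m-1}4^{-d} \geq (2^n/8)^d$ points at mutual Hamming distance at least $t+1$.
Their images are at mutual distance at least $\sqrt{d/\ell}$.
The open balls of radius $\frac12\sqrt{d/\ell}$ around these images are disjoint, and they lie in a ball of radius $\rho + \frac12\sqrt{d/\ell}$.
Comparing volumes gives
\begin{equation}
    2^n/8 \leq 1 + 2\rho\sqrt{\ell/d} \leq 3\rho\sqrt{\ell/d},
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of \thmref{thm:all}]
Let $\Psi = 2^n n^{-1/4}\ell^{-1/2}$.
We first show that, for a universal constant $C'$,
\begin{equation}
    \Psi/144 \leq D(m,d) \leq C'\Psi.
    \label{eqn:order}
\end{equation}
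The lower bound follows from \lemref{lem:concentration} and \lemref{lem:packing}.

For the upper bound, let $p = \max\{4, \lceil n/2 \rceil\}$ and $k^\star = \min\{d, \lfloor \log_4 p \rfloor\} \geq 1$.
Since $p^2 \geq 4p \geq 2n$, we have $\lfloor \log_4 p \rfloor \geq \frac14\log_2 p \geq \frac18\log_2(2n)$, and so $k^\star \geq \ell/8$.
Write $d$ as a sum of $\lceil d/k^\star \rceil$ integers that differ by at most one.
Their mean lies between $\max\{1, k^\star/2\}$ and $k^\star$, so each summand $k$ satisfies $\ell/32 \leq k^\star/4 \leq k \leq k^\star$.
Concatenating the normalized maps of \lemref{lem:coarse} for these summands gives a map $\calB_{2pd} \to \bbR^d$ of distortion at most $544 \cdot 4^p p^{-1/4}\sqrt{32/\ell}$.
As $2pd \geq m$, we can restrict it to a copy of $\calB_m$.
The inequalities $4^p \leq 2^{n+8}$ and $p \geq n/2$ now give \eqref{eqn:order}.

Let $\theta = \sqrt{1 - d/m}$.
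By \eqref{eqn:topological}, $D(m,d) - 1 \geq \theta$.
If $\theta^2 > 1/3$, then $D(m,d) \geq 3/2$.
In this case $D(m,d) - 1$ lies between $D(m,d)/3$ and $D(m,d)$, and the theorem follows from \eqref{eqn:order}.

If $0 < \theta^2 \leq 1/3$, then $n \leq 3/2$, and $\Psi$ lies between two positive universal constants.
It remains to show that $D(m,d) - 1 = \calO(\theta)$.
Let $s = \lfloor d/(2(m-d)) \rfloor \geq 1$.
Since $(m-d)(2s+1) \leq m$, we can apply \lemref{lem:rotation} to $m-d$ disjoint blocks.
This gives a map into $\bbR^d$ of level $\eta$, where $\eta^2 = 1/(s+1) \leq \min\{1/2, 3\theta^2\}$.
For $\eta^2 \leq 1/2$ we have $(1+\eta)/(1-\eta) \leq (1+2\eta)^2$, so $D(m,d) \leq 1 + 2\sqrt{3}\,\theta$.
If $\theta = 0$, the identity map has distortion one.
\end{proof}

\subsection{On \thmref{thm:linear}}

We denote the columns of $\bR \in \bbR^{d \times m}$ by $\br_1, \ldots, \br_m$.
For a linear map, \eqref{eqn:level} is equivalent to
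\begin{equation}
    (1-\varepsilon)\|\bx\|_1 \leq \|\bR\bx\|_2^2 \leq (1+\varepsilon)\|\bx\|_1
    \quad \text{for all } \bx \in \{-1,0,1\}^m.
    \label{eqn:ternary}
\end{equation}
Randomized rounding turns this into a statement about real vectors.

\begin{lemma}\label{lem:rounding}
Suppose that $\bR$ satisfies \eqref{eqn:ternary}.
For every $\by \in \bbR^m$,
\begin{equation}
    \|\bR\by\|_2^2 \geq \|\by\|_2^2 - 2\varepsilon\|\by\|_\infty\|\by\|_1.
    \label{eqn:square}
\end{equation}
For all $\by, \bz \in [-1,1]^m$ with disjoint supports,
\begin{equation}
    2\langle \bR\by, \bR\bz \rangle \geq -\varepsilon\left(\|\by\|_1 + \|\bz\|_1\right).
    \label{eqn:cross}
\end{equation}
\end{lemma}

\begin{proof}
For $\by \in [-1,1]^m$, let $\widetilde{\by}$ have independent coordinates, equal to $\operatorname{sign}(y_i)$ with probability $|y_i|$ and to zero otherwise.
By \eqref{eqn:ternary}, which includes $\|\br_i\|_2^2 \leq 1+\varepsilon$,
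\begin{align}
    (1-\varepsilon)\|\by\|_1 \leq \bbE\|\bR\widetilde{\by}\|_2^2
    &= \|\bR\by\|_2^2 + \sum_{i=1}^m \|\br_i\|_2^2\left(|y_i| - y_i^2\right) \nonumber\\
    &\leq \|\bR\by\|_2^2 + (1+\varepsilon)\left(\|\by\|_1 - \|\by\|_2^2\right).
\end{align}
This proves \eqref{eqn:square} when $\|\by\|_\infty = 1$, and the general case follows by homogeneity.
Now round $\by$ and $\bz$ independently.
Their supports are disjoint, so \eqref{eqn:ternary} applies to $\widetilde{\by} \pm \widetilde{\bz}$ and gives
\begin{equation}
    4\langle \bR\widetilde{\by}, \bR\widetilde{\bz} \rangle
    = \|\bR(\widetilde{\by} + \widetilde{\bz})\|_2^2 - \|\bR(\widetilde{\by} - \widetilde{\bz})\|_2^2
    \geq -2\varepsilon\left(\|\widetilde{\by}\|_1 + \|\widetilde{\bz}\|_1\right).
\end{equation}
Taking expectations proves \eqref{eqn:cross}.
\end{proof}

\begin{proof}[Proof of \thmref{thm:linear}]
We start with the upper bound in \eqref{eqn:linear_small}.
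Let $d < m$, and let $\bR$ satisfy \eqref{eqn:ternary}.
\lemref{lem:antipodal} with $F(\bv) = \bR\bv$ gives $\bv \in [-1,1]^m$ with $\bR\bv = \mathbf{0}$ and at least $m-d$ coordinates in $\{-1,1\}$.
Write $\bv = \by + \bz$, where $\by$ keeps the coordinates with $|v_i| \leq 3\varepsilon$ and $\bz$ keeps the others.
Expanding $\|\bR\by + \bR\bz\|_2^2 = 0$ and applying \lemref{lem:rounding}, we obtain
\begin{equation}
    0 \geq \sum_{|v_i| \leq 3\varepsilon}\left(v_i^2 - \varepsilon(1+6\varepsilon)|v_i|\right)
    + \sum_{|v_i| > 3\varepsilon}\left(v_i^2 - 3\varepsilon|v_i|\right).
\end{equation}
The first sum has at most $d$ terms, each at least $-\varepsilon^2(1+6\varepsilon)^2/4$.
The terms of the second sum are positive, and at least $m-d$ of them equal $1-3\varepsilon$.
Hence $(m-d)(1-3\varepsilon) \leq d\varepsilon^2(1+6\varepsilon)^2/4$, which gives the bound.

For the lower bound in \eqref{eqn:linear_small}, let $k = \lceil 4\varepsilon^{-2} \rceil$.
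Map a block $(\by, z)$ of $k+1$ bits to $\by + zk^{-1/2}\mathbf{1} \in \bbR^k$.
On vectors with entries in $\{-1,0,1\}$,
\begin{equation}
    \|\by + zk^{-1/2}\mathbf{1}\|_2^2 = \|\by\|_1 + |z| + 2zk^{-1/2}\sum_{i=1}^k y_i,
\end{equation}
and the last term has absolute value at most $\varepsilon\|\by\|_1$.
Thus each of $\lfloor m/(k+1) \rfloor$ blocks removes one dimension at level $\varepsilon$.

For the lower bound in \eqref{eqn:linear_large}, let $\bR$ be normalized with distortion $D$.
Order its columns by nonincreasing norm.
For a standard Gaussian vector $\boldsymbol{\xi} \in \bbR^d$, choosing the signs of the first $j$ columns according to $\langle \boldsymbol{\xi}, \br_i \rangle$ shows that
\begin{equation}
    \sum_{i \leq j} |\langle \boldsymbol{\xi}, \br_i \rangle| \leq D\sqrt{j}\, \|\boldsymbol{\xi}\|_2.
\end{equation}
Taking expectations gives $\sqrt{2/\pi}\, j\|\br_j\|_2 \leq D\sqrt{jd}$.
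Together with $\|\br_j\|_2 \leq D$, this yields $\|\br_j\|_2^2 \leq D^2\min\{1, 2d/j\}$.
For $X$ uniform on $\calB_m$, we get
\begin{equation}
    \bbE\|\bR X - \bbE\,\bR X\|_2^2 = \frac14\sum_{j=1}^m \|\br_j\|_2^2
    \leq \frac{D^2 d\,(1 + 2\ln n)}{4} \leq \frac{D^2 d\log_2(2n)}{2}.
\end{equation}
By Markov's inequality, at least half of the cube is sent into a ball of radius $D\sqrt{d\log_2(2n)}$.
\lemref{lem:packing} and $\ell \leq \log_2(2n)$ give $D \geq 2^n/(24\log_2(2n))$.

For the upper bound in \eqref{eqn:linear_large}, split the bits into $d$ blocks of length at most $\lceil n \rceil$.
Map each block to $\sum_j s_j b_j$, with the weights in \eqref{eqn:weights}.
If $j$ is the last position at which two blocks differ, their Hamming distance is between $1$ and $j$, and their images differ by between $j^2$ and $6 \cdot 2^{\lceil n \rceil}$.
The concatenation therefore has distortion at most $12 \cdot 2^n$.
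\end{proof}

\section{Discussion}\label{sec:discussion}

We now relate the theorems to combinatorial Bayesian optimization and describe what they leave open.

\paragraph{Regret bound.}
If \eqref{eqn:level} is required on the whole cube, no choice of mapping function makes the factor $\sigma^2 + \varepsilon^2$ in the bound of \citet{KimJ2022uai} smaller than $\sigma^2 + 1 - d/m$.
Their seesaw and Ising experiments have $m = 24$, and their default dimension is $d = 20$.
For these values, every map has $\varepsilon \geq 1/\sqrt{6} > 0.408$, and four blocks of \lemref{lem:rotation} with $s = 2$ achieve $\varepsilon = 1/\sqrt{3} < 0.578$.
This limits what that regret bound can certify.
It is not a lower bound on the regret itself, and we do not claim that our maps optimize better in practice.

\paragraph{Random matrices.}
The lower bounds on distortion in \thmref{thm:linear} hold for every realization of a random matrix.
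Independent entries can do much worse when $d$ is close to $m$.
Let the entries of $\bR$ be independent and uniform on $[-1,1]$, and let $\bx$ be the sign vector of its first row.
By Chebyshev's inequality, as $d \to \infty$ with $m \geq d$, we have $\|\bR\bx\|_2^2/m = (1+o(1))(m/4 + d/3)$ and $\|\br_1\|_2^2 = (1+o(1))d/3$ in probability.
The squared distortion is thus at least $7/4 - o(1)$, so no rescaling achieves a level below $3/11 - o(1)$.
In contrast, the level of our first map tends to zero whenever $d/m \to 1$.

\paragraph{Other cardinalities.}
Suppose that $2^{m-1} < N \leq 2^m$ combinations are encoded by the binary expansions of $0, \ldots, N-1$.
These words contain a copy of $\calB_{m-1}$ and are contained in $\calB_m$.
Our impossibility results therefore hold with $m-1$ in place of $m$ when $d \leq m-1$, and our constructions apply unchanged.

\paragraph{Remaining gaps.}
As $\varepsilon \to 0$ and $\varepsilon^2 m \to \infty$, we place $K(m,\varepsilon)/(\varepsilon^2 m)$ between $1/2 - o(1)$ and $1$, but we do not determine its limit.
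For linear maps, the corresponding limit is $1/4$, while \eqref{eqn:linear_large} leaves a factor of order $\log(2n)$ open.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to universal constant factors, how much distortion is forced by mapping all of $\{0,1\}^m$ into $\bbR^d$.
A map that preserves all squared distances within $1 \pm \varepsilon$ removes at most an $\varepsilon^2$ fraction of the dimensions.
Within this limit, nonlinear mapping functions improve on every matrix, both when $\varepsilon$ is small with $\varepsilon^2 m$ large and when $m/d$ is large.

\end{document}
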